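\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,booktabs}
\usepackage[authoryear,square]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\ind}{\mathbf 1}

\title{Optimal Variance Reduction under Every Delay Distribution\\ for Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the cost of delayed feedback in variance-reduced non-convex optimization when a delay may depend on the sampled gradient. Under average smoothness and bounded variance, Jiang, Yu, and Li obtained the complexity $O(1+\sigma^2\epsilon^{-2}+L\Delta_f(1+\sigma/\epsilon+\tau)\epsilon^{-2})$, where $\tau$ is a known maximum delay. We replace $\tau$ by the weak-$L^2$ norm of the delay for i.i.d.\ delays, and by the root-mean-square delay for delays in adversarial order. Both are computed after capping the delays at an upper quantile of level $\Theta((1+\sigma/\epsilon)^{-2})$, and this quantile is added once to the bound. A single method attains both results without knowing the delays, which may be unbounded or infinite. Its main device is to give a late correction double weight for as long as it was missing. For every delay distribution, we prove lower bounds for randomized algorithms that match both results up to constant factors in the complexity and the accuracy.
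\end{abstract}

\section{Introduction}

This paper asks which property of the feedback delays determines the complexity of variance reduction for non-convex objectives. Without delays, recursive estimators \citep{nguyen,spider,storm} attain the optimal order $\epsilon^{-3}$ \citep{arjevani}. With delays, the server must act while some gradient differences are missing. If slow samples differ systematically from fast ones, ignoring them biases the estimator.

The closest result is Theorem~1 of \citet{jyl}. Let $\sigma^2$ be the variance bound, $L$ the average-smoothness constant, and $\Delta_f$ the initial gap, and write
\[
\kappa=1+\frac\sigma\epsilon,\qquad \Lambda=\frac{L\Delta_f}{\epsilon^2}.
\]
Given a bound $\tau$ on every delay, their method reaches an expected squared gradient norm of $\epsilon^2$ at cost
\begin{equation}
O\bigl(\kappa^2+\Lambda(\kappa+\tau)\bigr).\label{eq:old}
\end{equation}
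With at most $p$ outstanding tasks, they can replace $\tau$ by $\sqrt{p\tau}$ or by $p\kappa$. For sample-dependent delays, therefore, either the maximum delay remains in the bound or the backlog multiplies the $\epsilon^{-3}$ term.

Finer measures of delay are known in other settings. For SGD with sample-independent delays, the average delay \citep{cohen} and even the median \citep{attia} suffice. \citet{sra} use the first two delay moments for convex problems, and \citet{rennala} analyze variance reduction with fixed worker speeds. \citet{mishchenko} and \citet{dahan} allow data-dependent delays, assuming bounded gradients and a fixed number of workers. In bandits, quantiles of reward-dependent delays were studied by \citet{lancewicki}.

We begin with delays that follow a common distribution but may depend arbitrarily on their own samples. Let $Q(u)$ be the upper $u$-quantile of this distribution. For a level $\rho=\Theta(\kappa^{-2})$, our method has expected cost
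\[
O\Bigl(\kappa^2+Q(\rho)+\Lambda\Bigl(\kappa+\sup_{\rho\le u\le1}\sqrt u\,Q(u)\Bigr)\Bigr).
\]
We then allow an adversary to order the delays. If $D$ has their empirical distribution, the same method has cost
\[
O\Bigl(\kappa^2+Q(\rho)+\Lambda\Bigl(\kappa+\sqrt{\E\min\{D,Q(\rho)\}^2}\Bigr)\Bigr).
\]
Under a maximum delay, both bounds are at most of the order \eqref{eq:old}. Neither is affected by the slowest $\rho/2$ fraction of responses, which may be lost altogether. The method sometimes pauses, and we charge a paused round as much as any other round.

Section~\ref{sec:upper} proves these bounds, and Section~\ref{sec:finite} transfers them to finite sums. Section~\ref{sec:lower} shows that both stochastic bounds are optimal for every delay distribution, up to constant factors that include the level $\rho$. In particular, adversarial order can be strictly harder than i.i.d.\ order, and the average delay cannot replace $\tau$ in \eqref{eq:old}.

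\section{Problem Setting}
\label{sec:setting}

The objective is $f(x)=\E_\xi[f(x;\xi)]$ on $\R^d$. We keep the assumptions of \citet{jyl} on the function and the oracle.

\begin{assumption}[Initial gap]\label{ass:gap}
The starting point obeys $f(x_0)-\inf f\le\Delta_f$.
\end{assumption}

\begin{assumption}[Oracle]\label{ass:oracle}
For all $x,y$, we have $\E_\xi\nabla f(x;\xi)=\nabla f(x)$ and
\[
\E_\xi\norm{\nabla f(x;\xi)-\nabla f(x)}^2\le\sigma^2,\qquad
\E_\xi\norm{\nabla f(x;\xi)-\nabla f(y;\xi)}^2\le L^2\norm{x-y}^2.
\]
\end{assumption}

We seek $\hat x$ with $\E\norm{\nabla f(\hat x)}^2\le\epsilon^2$. The function $f$ is $L$-smooth, so $\norm{\nabla f(x_0)}^2\le2L\Delta_f$. We assume $\Lambda\ge1/2$, since otherwise $x_0$ is already a solution.

\subsection{Delayed queries}

In round $t=0,1,\ldots$, the server reads the responses that have arrived. It then stops, or it chooses two points and issues task $t$. The task evaluates the gradient at both points with one fresh sample $\xi_t$. Its response arrives in round
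\[
A_t=t+1+\tau_t,\qquad \tau_t\in\{0,1,\ldots,\infty\},
\]
and the task is \emph{pending} until then. Let $\F_t$ contain everything determined before $\xi_t$ is drawn, including earlier samples, arrivals up to round $t$, and the chosen points. The sample $\xi_t$ is independent of $\F_t$. Arrivals may otherwise depend on the samples in any way.

The cost is the stopping round $N$, and the number of issued evaluations is at most $2N$. In an \emph{idle} round, the server issues a task whose response it ignores. We set $\tau_t=0$ for $t\ge N$. The bound \eqref{eq:old} also holds for this cost, because an initial batch of size $B$ can be collected in $B+\tau$ rounds.

\subsection{Delay distributions}

Let $D$ be a random variable with values in $\{0,1,\ldots,\infty\}$. We relate the delays to $D$ in one of two ways. The first condition is
\begin{equation}
\tau_t\text{ is $\F_{t+1}$-measurable and }\Pr(\tau_t\ge s\mid\F_t)\le\Pr(D\ge s)\quad\text{for all }t\ge0,\ s\ge1.\label{eq:C}
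\end{equation}
It covers i.i.d.\ pairs $(\xi_t,\tau_t)$ with $\tau_t\sim D$ and any dependence within a pair. The second condition restricts only the histogram of the first $T$ delays:
\begin{equation}
\#\{t<T:\tau_t\ge s\}\le T\Pr(D\ge s)\quad\text{for all }s\ge1.\label{eq:H}
\end{equation}
Every execution satisfies \eqref{eq:H} for its own empirical distribution.

For $u\in(0,1]$, let $Q(u)=\sup\{s\in\mathbb Z_{\ge0}:\Pr(D\ge s)\ge u\}$. For $\rho\in(0,1]$, define
\[
V(\rho)=\sup_{\rho\le u\le1}\sqrt u\,Q(u),\qquad
R(\rho)=\sqrt{\E\min\{D,Q(\rho)\}^2}.
\]
These are the weak-$L^2$ norm and the $L^2$ norm of the capped delay $\min\{D,Q(\rho)\}$. For integers $s\ge0$, we have $Q(u)\ge s$ if and only if $\Pr(D\ge s)\ge u$. When $Q(\rho)<\infty$, it follows that
\begin{gather}
\Pr(D>Q(\rho))<\rho,\qquad \Pr(D\ge s)\le\max\{\rho,V(\rho)^2/s^2\},\label{eq:tail}\\
\sqrt\rho\,Q(\rho)\le V(\rho)\le R(\rho)\le Q(\rho).\label{eq:order}
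\end{gather}
For the second inequality in \eqref{eq:tail}, take $u=\Pr(D\ge s)$ in the definition of $V$ if this probability is at least $\rho$. The middle inequality in \eqref{eq:order} holds because the capped delay is at least $Q(u)$ with probability at least $u$, for each $u\ge\rho$.

\subsection{The descent inequality}

We use the standard descent estimate \citep[Lemma~1]{jyl} with varying learning rates.

\begin{lemma}\label{lem:descent}
Consider finitely many consecutive updates $x^+=x-\eta v$ from $x_0$, each with its own $\eta>0$ and $v$. With all sums taken over these updates,
\[
\sum\eta\norm{\nabla f(x)}^2\le2\Delta_f-\sum\eta(1-L\eta)\norm v^2+\sum\eta\norm{v-\nabla f(x)}^2.
\]
\end{lemma}
\begin{proof}
By smoothness, $2\eta\inner{\nabla f(x)}v\le2(f(x)-f(x^+))+L\eta^2\norm v^2$. The left side equals $\eta(\norm{\nabla f(x)}^2+\norm v^2-\norm{v-\nabla f(x)}^2)$. Sum over the updates and apply Assumption~\ref{ass:gap}.
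\end{proof}

\section{Compensated Variance Reduction for Stochastic Optimization}
\label{sec:upper}

In the ordered estimators of \citet{dahan} and \citet{jyl}, a late correction receives the weight it would have had without delay. Its weight error has one sign, so the errors of different corrections can reinforce each other. We instead make each weight error sum to zero over time. Errors with very different delays then become almost orthogonal.

This rule is a form of extrapolation, which has been used against delays in other ways \citep{fhl,flaspohler}. We combine it with the SARAH estimator \citep{nguyen}. We also borrow the ideas of doubling to handle unknown delays \citep{attia} and of skipping very late feedback \citep{thune}.

\subsection{The proposed method}

The method runs in stages $i=0,1,\ldots$. Stage $i$ has $M$ epochs of $3H_i$ rounds and uses the learning rate $\eta_i$. The parameters are
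\begin{equation}
\begin{gathered}
S=\frac{4\Delta_f}{\epsilon^2},\qquad M=\Bigl\lceil\frac\Lambda\kappa\Bigr\rceil,\qquad\beta=\frac1{96\kappa^2},\\
H_i=2^{i+1}\lceil768\kappa^2\rceil,\qquad\eta_i=\frac{2S}{MH_i},\qquad W_i=\frac1{100L\eta_i}.
\end{gathered}\label{eq:params}
\end{equation}
None of them involves the delays, and the constants are not optimized. We omit $i$ when the stage is fixed.

An epoch starts at the current point $y_0$. In its first $H$ rounds, the server requests stochastic gradients at $y_0$. We call these the \emph{anchor} tasks. It then idles for $H$ rounds. If more than $\beta H$ anchor tasks are still pending, the epoch is \emph{rejected}. Otherwise, let $g$ be the average of the returned anchor gradients.

Updates take place in the last $H$ rounds and are numbered $k=0,1,\ldots$ within the epoch. Update $k$ sets $y_{k+1}=y_k-\eta v_k$. If it occurs in round $t$, it issues the correction
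\[
\delta_k=\nabla f(y_{k+1};\xi_t)-\nabla f(y_k;\xi_t).
\]
Let $a_j$ be the number of later updates in this epoch made while $\delta_j$ is pending. The estimator is
\begin{equation}
v_k=g+\sum_{j<k}\bigl(1+h_j(k)\bigr)\delta_j,\qquad
h_j(k)=\begin{cases}-1,&j<k\le j+a_j,\\ +1,&j+a_j<k\le j+2a_j,\\ 0,&\text{otherwise.}\end{cases}\label{eq:estimator}
\end{equation}
A correction that misses $a_j$ updates thus has weight two for the next $a_j$ updates, and weight one afterwards. The server can compute \eqref{eq:estimator}, since a pending correction has weight zero and $a_j$ is known on arrival.

Update $k$ is made only in a round in which
\begin{equation}
s\cdot\#\{j\le k-s:\delta_j\text{ is pending}\}\le W^2\quad\text{for all integers }s\ge1.\label{eq:test}
\end{equation}
The method stops when the learning rates of all its updates sum to $S$. This sum cannot jump over $S$, because $S$ and all earlier learning rates are integer multiples of the current rate.

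\begin{algorithm}[tb]
\caption{Recursive variance reduction with compensated corrections}\label{alg}
\begin{algorithmic}[1]
\Require Starting point $x_0$ and the parameters \eqref{eq:params}
\For{stages $i=0,1,\ldots$ and each of the $M$ epochs in stage $i$}
\State Let $y_0$ be the current point, set $k=0$, and ignore all earlier tasks.
\State Issue $H_i$ anchor tasks at $y_0$, then idle for $H_i$ rounds.
\State Reject the epoch if more than $\beta H_i$ anchor tasks are pending; otherwise form $g$.
\For{$H_i$ rounds}
\If{the epoch is not rejected and \eqref{eq:test} holds}
\State Form $v_k$, set $y_{k+1}=y_k-\eta_iv_k$, issue $\delta_k$, and increase $k$ by one.
\State Exit both loops if the learning rates of all updates sum to $S$.
\Else
\State Idle.
\EndIf
\EndFor
\EndFor
\State Draw an update with probability proportional to its learning rate.
\State Return the point $\hat x$ from which that update was made.
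\end{algorithmic}
\end{algorithm}

\subsection{Convergence guarantee}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:gap} and~\ref{ass:oracle} hold, and put $\rho=(8000\kappa)^{-2}$. There is a universal constant $C$ for which Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] For any delays, $\E\bigl[\norm{\nabla f(\hat x)}^2\ind_{\{N<\infty\}}\bigr]\le\epsilon^2$.
\item[(b)] Under \eqref{eq:C},
\[
\E N\le C\bigl(\kappa^2+Q(\rho)+\Lambda(\kappa+V(\rho))\bigr).
\]
\item[(c)] We have $N\le T$ on every execution that satisfies \eqref{eq:H} for some $D$ and some integer
\[
T\ge C\bigl(\kappa^2+Q(\rho)+\Lambda(\kappa+R(\rho))\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the maximum delay]
Taking $D\equiv\tau$ in (c) recovers \eqref{eq:old} without knowledge of $\tau$. If $\Lambda\ge\kappa$, as holds for all small $\epsilon$, then \eqref{eq:order} gives $Q(\rho)=O(\Lambda V(\rho))$. The two bounds then simplify to $O(\Lambda(\kappa+V(\rho)))$ and $O(\Lambda(\kappa+R(\rho)))$. Since $R(\rho)\le\sqrt{\E D^2}$, a root-mean-square delay of $O(\kappa)$ preserves the undelayed rate.
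\end{remark}

\begin{remark}[Lost responses]
Suppose that every delay equals $\lceil\kappa\rceil$, except that samples in a set of probability $\rho/2$ are never returned. Part (b) gives $O(\kappa^2+\Lambda\kappa)$, which has order $\epsilon^{-3}$. No maximum delay exists here. The missing-weight bound of \citet[Theorem~4]{jyl} requires $p=\Omega(\kappa)$ and gives at best $\Lambda\kappa^2$, which has order $\epsilon^{-4}$.
\end{remark}

\subsection{Estimation error}

Fix an epoch, and let $K\le H$ be its number of updates. We set $K=0$ if the epoch is rejected or never reached. With $\zeta_j=\delta_j-(\nabla f(y_{j+1})-\nabla f(y_j))$, telescoping gives
\begin{equation}
v_k-\nabla f(y_k)=\bigl(g-\nabla f(y_0)\bigr)+\sum_{j<k}\zeta_j+\sum_jh_j(k)\delta_j,\qquad k<K.\label{eq:decomp}
\end{equation}
The last term is the main difficulty. Each $h_j$ is a shifted Haar function, and we adapt the usual almost-orthogonality argument from harmonic analysis. The resulting bound is deterministic, so the delays may depend on the corrections.

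\begin{lemma}\label{lem:haar}
Let $a_0,\ldots,a_{K-1}$ be nonnegative integers such that
\begin{equation}
\#\{j:j+s\le k\le j+a_j\}\le W^2/s\quad\text{for all integers }k\text{ and }s\ge1.\label{eq:packing}
\end{equation}
Define $h_j$ on $\mathbb Z$ by \eqref{eq:estimator}. Then, for any vectors $\delta_j$,
\[
\sum_{k\in\mathbb Z}\Bigl\|\sum_jh_j(k)\delta_j\Bigr\|^2\le1152\,W^2\sum_j\norm{\delta_j}^2.
\]
\end{lemma}

\begin{proof}
Indices with $a_j=0$ contribute nothing to the left side. Group the others into the classes $J_\ell=\{j:2^\ell\le a_j<2^{\ell+1}\}$, $\ell\ge0$.

We first bound the overlap within a class. Put $s=\lceil2^{\ell-1}\rceil$ and consider $s$ consecutive integers ending at $j_1$. Each $j\in J_\ell$ among them satisfies
\[
s\le(j_1+s)-j\le2s-1\le2^\ell\le a_j.
\]
By \eqref{eq:packing} with $k=j_1+s$, there are at most $2W^22^{-\ell}$ such indices. If $j\in J_\ell$ and $h_j(k)\ne0$, then $k-2^{\ell+2}\le j<k$. Eight windows of length $s$ cover this range, so
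\begin{equation}
\#\{j\in J_\ell:h_j(k)\ne0\}\le16W^22^{-\ell}\quad\text{for every }k.\label{eq:overlap}
\end{equation}

Next, let $G_{jj'}=\sum_kh_j(k)h_{j'}(k)$. The support of $h_{j'}$ is an interval of integers. If it contains none of the three points $j$, $j+a_j$, $j+2a_j$, then $h_j$ is constant on it. In that case $G_{jj'}=0$, because $h_{j'}$ sums to zero. Applying \eqref{eq:overlap} at the three points gives
\begin{equation}
\#\{j'\in J_\ell:G_{jj'}\ne0\}\le48W^22^{-\ell}\quad\text{for every }j\text{ and }\ell.\label{eq:sparse}
\end{equation}
Also, $|G_{jj'}|\le2\min\{a_j,a_{j'}\}$.

Write $b_\ell^2=\sum_{j\in J_\ell}\norm{\delta_j}^2$. Apply Cauchy--Schwarz over the pairs in $J_\ell\times J_{\ell'}$ with $G_{jj'}\ne0$, and use \eqref{eq:sparse} in each factor. This yields
\begin{align*}
\sum_{j\in J_\ell}\sum_{j'\in J_{\ell'}}|G_{jj'}|\norm{\delta_j}\norm{\delta_{j'}}
&\le2^{\min\{\ell,\ell'\}+2}\sqrt{48W^22^{-\ell'}b_\ell^2}\,\sqrt{48W^22^{-\ell}b_{\ell'}^2}\\
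&=192W^2\,2^{-|\ell-\ell'|/2}\,b_\ell b_{\ell'}.
\end{align*}
The left side of the lemma equals $\sum_{j,j'}G_{jj'}\inner{\delta_j}{\delta_{j'}}$. The claim follows by summing over $\ell,\ell'$, since $b_\ell b_{\ell'}\le(b_\ell^2+b_{\ell'}^2)/2$ and $\sum_{r\in\mathbb Z}2^{-|r|/2}<6$.
\end{proof}

\begin{lemma}\label{lem:error}
Under Assumption~\ref{ass:oracle}, every epoch satisfies
\[
\E\sum_{k<K}\norm{v_k-\nabla f(y_k)}^2\le24\beta\sigma^2\,\E K+96\sigma^2+3L^2\eta^2(H+1152W^2)\,\E\sum_{k<K}\norm{v_k}^2.
\]
\end{lemma}

\begin{proof}
All weights are bounded, so induction over rounds shows that the iterates and estimators are square integrable. We treat the three terms of \eqref{eq:decomp} in order.

The first term vanishes if $\sigma=0$, so assume $\sigma>0$. Condition on the history at the start of the epoch. The anchor errors $\nu_1,\ldots,\nu_H$ are then i.i.d.\ and centered, with second moment at most $\sigma^2$. Put
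\[
b=\frac\sigma{2\sqrt\beta},\qquad Y_l=(\norm{\nu_l}-b)_+,\qquad
Z=\frac2H\Bigl(\Bigl\|\sum_l\nu_l\Bigr\|+\Bigl|\sum_l(Y_l-\E Y_l)\Bigr|\Bigr).
\]
Independence and $Y_l\le\norm{\nu_l}$ give $\E Z^2\le16\sigma^2/H$. Since $(z-b)_+\le z^2/(4b)$, we have $\E Y_l\le\sigma\sqrt\beta/2$. Hence every set $\mathcal P$ of at most $\beta H$ indices satisfies
\[
\sum_{l\in\mathcal P}\norm{\nu_l}\le\beta Hb+\sum_lY_l\le H\sigma\sqrt\beta+\Bigl|\sum_l(Y_l-\E Y_l)\Bigr|.
\]
If the epoch is not rejected, we can take $\mathcal P$ to be the pending anchor tasks. At least $H/2$ gradients are averaged, so $\norm{g-\nabla f(y_0)}\le2\sigma\sqrt\beta+Z$. Using $K\le H$, we obtain
\begin{equation}
\E\bigl[K\norm{g-\nabla f(y_0)}^2\bigr]\le8\beta\sigma^2\,\E K+32\sigma^2.\label{eq:e1}
\end{equation}

For the second term, note that $\F_t$ determines whether round $t$ makes an update, as well as its index and its two points. Conditioning on $\F_t$ in each round therefore gives
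\begin{equation}
\E\sum_{j<K}\norm{\zeta_j}^2\le\E\sum_{j<K}\norm{\delta_j}^2\le L^2\eta^2\,\E\sum_{j<K}\norm{v_j}^2.\label{eq:moments}
\end{equation}
For the same reason, for fixed $k$, the sum $\sum_{j<\min\{k,K\}}\zeta_j$ is a sum of martingale differences indexed by rounds. Its second moment is at most the left side of \eqref{eq:moments}. Adding these bounds for $k<H$ yields
\begin{equation}
\E\sum_{k<K}\Bigl\|\sum_{j<k}\zeta_j\Bigr\|^2\le HL^2\eta^2\,\E\sum_{j<K}\norm{v_j}^2.\label{eq:e2}
\end{equation}

For the third term, the test \eqref{eq:test} gives \eqref{eq:packing} for $0\le k<K$. For other $k$, the set in \eqref{eq:packing} is empty because $j+a_j<K$. Lemma~\ref{lem:haar} and \eqref{eq:moments} now imply
\begin{equation}
\E\sum_{k<K}\Bigl\|\sum_jh_j(k)\delta_j\Bigr\|^2\le1152W^2L^2\eta^2\,\E\sum_{j<K}\norm{v_j}^2.\label{eq:e3}
\end{equation}
By \eqref{eq:decomp}, the total error is at most three times the sum of \eqref{eq:e1}, \eqref{eq:e2}, and \eqref{eq:e3}.
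\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

In every stage, \eqref{eq:params} gives
\begin{equation}
L\eta=\frac{8\Lambda}{MH}\le\frac{8\kappa}H,\qquad W=\frac{MH}{800\Lambda},\qquad\rho H^2\le\frac{W^2}{100},\qquad\frac\rho\beta\le\frac1{100}.\label{eq:relations}
\end{equation}

\paragraph{Part (a).}
Since $H\ge1536\kappa^2$,
\[
L\eta+3L^2\eta^2(H+1152W^2)\le\frac1{192}+\frac18+\frac{3456}{10^4}<1.
\]
Apply Lemma~\ref{lem:descent} to all updates in stages $0,\ldots,I$, take expectations, and insert Lemma~\ref{lem:error} for each epoch. The coefficients of the terms $\norm{v_k}^2$ are negative, so we drop these terms. The learning rates of the updates sum to at most $S$, and $M\sum_i\eta_i=4S/H_0$. Using $\sigma\le\kappa\epsilon$, we get
\[
\E\sum\eta\norm{\nabla f(y_k)}^2\le2\Delta_f+24\beta\sigma^2S+\frac{384\sigma^2S}{H_0}\le\Bigl(\frac12+\frac14+\frac14\Bigr)\epsilon^2S.
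\]
Let $I\to\infty$ by monotone convergence. When $N<\infty$, an update is selected with probability $\eta/S$. Dividing by $S$ proves (a).

\paragraph{A sufficient condition for stopping.}
Abbreviate $Q=Q(\rho)$, $V=V(\rho)$, and $R=R(\rho)$. We may assume $Q<\infty$. From $M\le1+\Lambda/\kappa$ and \eqref{eq:order},
\begin{equation}
M\kappa^2\le\kappa^2+\Lambda\kappa,\qquad MQ\le Q+8000\Lambda V.\label{eq:Mbounds}
\end{equation}
Stage $i$ is scheduled to end after $T_i=3M(H_0+\cdots+H_i)\le6MH_i$ rounds.

Call an epoch \emph{late} if more than $\beta H$ of its first $H$ tasks have delay greater than $H$. Every rejected epoch is late. For a round $t$ in the last third of an epoch, let $X_{t,s}$ count the tasks $j\le t-s$ from that third with $\tau_j\ge t-j$. Call $t$ \emph{congested} if $sX_{t,s}>W^2$ for some $s\ge1$. A correction issued at least $s$ updates ago was issued at least $s$ rounds ago. Hence \eqref{eq:test} can fail only in a congested round. Define
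\[
\Gamma_i=H_i\cdot\#\{\text{late epochs in stage }i\}+\#\{\text{congested rounds in stage }i\}.
\]
Unless the method stops first, stage $i$ makes at least $MH_i-\Gamma_i$ updates. Since $\eta_iMH_i/2=S$,
\begin{equation}
\Gamma_i\le MH_i/2\quad\Longrightarrow\quad N\le T_i.\label{eq:stop}
\end{equation}

\paragraph{Part (b).}
Let $i_*$ be the first stage with $H\ge\max\{Q,2/\rho\}$ and $W\ge4V$. By \eqref{eq:relations} and \eqref{eq:Mbounds},
\[
MH_{i_*}=O(M\kappa^2+MQ+\Lambda V)=O\bigl(\kappa^2+Q+\Lambda(\kappa+V)\bigr).
\]
Fix $i\ge i_*$ and condition on the history at the start of stage $i$. By \eqref{eq:C}, \eqref{eq:tail}, and Markov's inequality, each epoch is late with probability at most $\rho/\beta$.

For $s\le H$, the count $X_{t,s}$ is a sum of indicators. Their conditional means, given the corresponding $\F_j$, sum to at most
\[
\sum_{a=s}^H\Bigl(\frac{V^2}{a^2}+\rho\Bigr)\le\frac{2V^2+\rho H^2}s\le\frac{W^2}{4s}.
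\]
Subtracting these means leaves a martingale with variance at most $W^2/(4s)$. Chebyshev's inequality gives
\[
\Pr\Bigl(X_{t,s}>\frac{W^2}{2s}\Bigr)\le\frac{4s}{W^2}.
\]
If $t$ is congested, rounding the relevant $s$ down to a power of two shows that this event occurs for some power of two $s\le H$. Thus $t$ is congested with probability at most $8H/W^2\le8/(100\rho H)\le1/25$.

The conditional mean of $\Gamma_i$ is therefore at most $MH/8$. So the condition in \eqref{eq:stop} fails with conditional probability at most $1/4$. Each $\Gamma_i$ is $\F_{T_i}$-measurable, and iterating gives $\Pr(N>T_{i_*+r-1})\le4^{-r}$ for $r\ge1$. Consequently,
\[
\E N\le\sum_{r\ge0}4^{-r}T_{i_*+r}\le12MH_{i_*}.
\]

\paragraph{Part (c).}
By \eqref{eq:Mbounds} and $V\le R$, a large enough $C$ ensures
\[
T\ge\max\{T_0,\,12MQ,\,96000\Lambda R\}.
\]
Take the last stage $i$ with $T_i\le T$. Then $T<T_{i+1}\le12MH$, so $H\ge Q$ and $W\ge10R$. By \eqref{eq:H} and \eqref{eq:tail}, this stage has at most $\rho T/(\beta H)$ late epochs.

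In a congested round $t$, the ages $t-j$ of the tasks counted by $X_{t,1}$ sum to more than $W^2$. Over all rounds, task $j$ contributes only ages from $1$ to $\min\{\tau_j,H\}$, each at most once. These add up to at most $\min\{\tau_j,H\}^2$. By \eqref{eq:H}, the number of congested rounds is thus at most
\[
\frac1{W^2}\sum_{j<T}\min\{\tau_j,H\}^2\le\frac{T\,\E\min\{D,H\}^2}{W^2}\le\frac{T(R^2+\rho H^2)}{W^2}\le\frac T{50}.
\]
Hence $\Gamma_i\le3T/100\le MH/2$, and \eqref{eq:stop} gives $N\le T$.\qed

\paragraph{Why the weight is doubled.}
Lemma~\ref{lem:haar} is false if the positive half of $h_j$ is removed. Let $W=2^m$, and let $\ell(j)$ be the largest $\ell\le m$ such that $4^\ell$ divides $j$. Take $a_j=W2^{\ell(j)}$, $\delta_j=2^{\ell(j)}$, and $K\ge2W^2$. At each update $k\ge W^2$, level $\ell$ has between $W2^{-\ell}/2$ and $W2^{-\ell}$ pending corrections. Condition \eqref{eq:packing} holds with $2W^2$ in place of $W^2$. The pending corrections sum to $\Theta(mW)$, whereas the average of $\delta_j^2$ is $\Theta(m)$. The factor in the lemma would therefore have to be $\Omega(W^2\log W)$.

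\section{Compensated Variance Reduction for Finite-Sum Optimization}
\label{sec:finite}

Now let $f=n^{-1}\sum_{i=1}^nf_i$, with $\xi$ a uniform index. We retain average smoothness and drop the variance bound. As in Section~4 of \citet{jyl}, an exact gradient costs $n$ evaluations and is not subject to delay. We run Algorithm~\ref{alg} with $\sqrt n$ in place of $\kappa$, take $g=\nabla f(y_0)$, and never reject an epoch.

\begin{corollary}
Put $\rho=8000^{-2}/n$. This method satisfies Theorem~\ref{thm:upper}(a) and issues at most $3N$ evaluations. Under \eqref{eq:C},
\[
\E N=O\bigl(n+\Lambda(\sqrt n+V(\rho))\bigr).
\]
Moreover, $N\le T$ whenever \eqref{eq:H} holds with $T\ge C(n+\Lambda(\sqrt n+R(\rho)))$.
\end{corollary}

For comparison, Corollary~1 of \citet{jyl} has the delay term $\Lambda\min\{\tau,n-1\}$. Its cap corresponds to the cost of gradient descent.

\begin{proof}
The first term of \eqref{eq:decomp} is zero, so the proof of (a) applies without the terms containing $\sigma$. Late epochs can be omitted from $\Gamma_i$. The condition $H\ge Q$ served only to count these epochs, so (b) and (c) hold without the additive term $Q$. Each exact gradient is preceded by $2H\ge n$ rounds of its epoch. The exact gradients therefore cost at most $N$ evaluations in total.
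\end{proof}

\section{Optimality for Every Delay Distribution}
\label{sec:lower}

We return to the stochastic problem and show that each term of Theorem~\ref{thm:upper} is needed. The algorithm may be randomized, may query arbitrary points, and may know $D$. As usual for dimension-free bounds, the dimension of the instance may depend on the parameters.

\subsection{The lower bound}

Let $\mathcal S_T$ be the event that $N\le T$ and $\norm{\nabla f(\hat x)}\le2\epsilon$.

\begin{theorem}\label{thm:lower}
There are universal constants $c,C_0>0$ with the following property. Suppose that $\Lambda\ge5$ and $\bar\rho:=C_0\epsilon^2/\sigma^2\le1$. Fix a delay distribution $D$, an integer $T\ge1$, and an algorithm. In each case below, there are an objective satisfying Assumptions~\ref{ass:gap} and~\ref{ass:oracle} and a delay rule for which $\Pr(\mathcal S_T)\le1/2$.
\begin{enumerate}
\item[(a)] If $T\le c\bigl(\kappa^2+Q(\bar\rho)+\Lambda(\kappa+V(\bar\rho))\bigr)$, the delays can be taken i.i.d.\ with the law of $D$, each a function of its own sample.
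\item[(b)] If $T\le c\bigl(\kappa^2+Q(\bar\rho)+\Lambda(\kappa+R(\bar\rho))\bigr)$, the delays can be taken to satisfy \eqref{eq:H} on every execution.
\end{enumerate}
\end{theorem}

By Markov's inequality, an algorithm with the accuracy in Theorem~\ref{thm:upper}(a) has $\Pr(N>T)\ge1/4$ on these instances. In particular, $\E N\ge T/4$.

\begin{remark}[How the bounds match]
The levels $\rho$ and $\bar\rho$ differ by at most a constant factor, and $Q,V,R$ are nonincreasing in the level. Put $C'=16000\sqrt{C_0}$. If $C'\epsilon\le\sigma$, the level $\rho$ for accuracy $C'\epsilon$ is at least $\bar\rho$. Each upper bound at accuracy $C'\epsilon$ is then at most a universal constant times the corresponding lower bound at accuracy $\epsilon$.
\end{remark}

\begin{remark}[Polynomial tails]
Let $\Pr(D\ge s)=\min\{1,(\tau/s)^\gamma\}$ with $\tau\ge1$, so that $Q(u)=\lfloor\tau u^{-1/\gamma}\rfloor$. Here the bounds match at the same accuracy. For $\Lambda\ge\kappa$ and large $\kappa$, the optimal orders are as follows, with constants depending on $\gamma$.
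\begin{center}
\begin{tabular}{lll}
\toprule
Tail exponent&I.i.d.\ order&Adversarial order\\
\midrule
$\gamma>2$&$\Lambda(\kappa+\tau)$&$\Lambda(\kappa+\tau)$\\
$\gamma=2$&$\Lambda(\kappa+\tau)$&$\Lambda(\kappa+\tau\sqrt{\log\kappa})$\\
$0<\gamma<2$&$\Lambda(\kappa+\tau\kappa^{2/\gamma-1})$&$\Lambda(\kappa+\tau\kappa^{2/\gamma-1})$\\
\bottomrule
\end{tabular}
\end{center}
The middle row separates the two models. The last row, with $r<\gamma<2$, shows that no $L^r$ norm of the delay with $r<2$ can replace the maximum in \eqref{eq:old}.
\end{remark}

\subsection{Hard instances}

We use a chain of $m$ hidden directions that must be discovered in order. Only samples in a set of probability $\rho_i$ reveal direction $i$, and we delay these samples. Chains revealed by rare samples are due to \citet{arjevani}, building on \citet{carmon}. Bounding progress by the number of sequential responses follows \citet{woodworth}. Part (b) needs a version in which $\rho_i$ varies along the chain.

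Let $C_1\ge9$ be the universal constant fixed in Appendix~\ref{app}. Call a sequence $\rho_1,\ldots,\rho_m$ \emph{admissible} if
\[
1\ge\rho_1\ge\cdots\ge\rho_m\ge\frac{C_1\epsilon^2}{\sigma^2},\qquad\rho_{i+1}\ge\frac{\rho_i}4,
\]
and either $m=1$ or $\sum_i\rho_i^{-1/2}\le\Lambda/C_1$. The samples will be uniform on $(0,1]$. Define the discovery times
\[
\theta_0=0,\qquad\theta_i=\inf\{A_j:j\ge\theta_{i-1},\ \xi_j\le\rho_i\}.
\]
For this definition, samples and delays are generated in all rounds, even after the algorithm stops.

\begin{lemma}\label{lem:hard}
Let $\Lambda\ge5$, let $\rho_1,\ldots,\rho_m$ be admissible, and let each $\tau_t$ be a prescribed function of $\xi_0,\ldots,\xi_t$. For every algorithm and every $T$, some objective satisfying Assumptions~\ref{ass:gap} and~\ref{ass:oracle} has
\[
\Pr(\mathcal S_T)\le\Pr(\theta_m\le T)+\tfrac18.
\]
\end{lemma}

Appendix~\ref{app} gives a self-contained proof.

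\subsection{Proof of Theorem~\ref{thm:lower}}

Set $C_0=169C_1$, and write $q=Q(\bar\rho)$, $V=V(\bar\rho)$, and $R=R(\bar\rho)$. Note that $\bar\rho=\Theta(\kappa^{-2})$. By Lemma~\ref{lem:hard}, it suffices to arrange $\Pr(\theta_m\le T)\le1/4$. We do this separately for $T$ below a constant multiple of $\kappa^2+\Lambda\kappa$, of $q$, and of the remaining term. A small enough $c$ places $T$ in one of these ranges. If $q=\infty$, the second range contains every $T$.

For $u\in[\bar\rho,1]$, the constant sequence $\rho_i=u$ is admissible with length
\[
m(u)=\max\{1,\lfloor\Lambda\sqrt u/C_1\rfloor\}\ge\max\{1,\Lambda\sqrt u/(2C_1)\}.
\]

\paragraph{The statistical terms.}
Take $u=\bar\rho$. For any delays, $\theta_m\le T$ requires at least $m$ of the first $T$ samples to lie in $(0,\bar\rho]$. This has probability at most $\bar\rho T/m$. We thus cover all $T\le m(\bar\rho)/(4\bar\rho)$, and this threshold is $\Omega(\kappa^2+\Lambda\kappa)$. For (b), zero delays suffice in this range.

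\paragraph{Part (a).}
Set $\tau_t=Q(\xi_t)$, which has the law of $D$. A sample $\xi_t\le u$ then has delay at least $Q(u)$. For the constant sequence at $u$, we get $\theta_m>T$ whenever $T\le m(u)Q(u)$. The choice $u=\bar\rho$ covers $T\le q$. A choice with $\sqrt u\,Q(u)\ge V/2$ covers $T\le\Lambda V/(4C_1)$.

\paragraph{Part (b).}
We will construct delays $\tau_t=b_t\ind_{\{\xi_t\le p_t\}}$, with deterministic $b_t$ and $p_t$, such that $\theta_m>T$ always and
\begin{equation}
\sum_{t<T}\Pr(\tau_t\ge s)\le\frac T{12}\Pr(D\ge s)\quad\text{for all }s\ge1.\label{eq:budget}
\end{equation}
To see that this suffices, order the first $T$ tasks by decreasing $b_t$. Let $Y_l$ count the events $\xi_t\le p_t$ among the first $l$ tasks in this order. The process $12^{Y_l}\exp(-11\,\E Y_l)$ is a nonnegative supermartingale starting at one. If \eqref{eq:H} fails, then \eqref{eq:budget} gives an $l$ with $Y_l>12\,\E Y_l$. At this index the process is at least $(12/e)^{Y_l}\ge12/e$. By Ville's inequality, this has probability at most $e/12<1/4$.

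Now replace the first delay that would violate \eqref{eq:H}, and all later delays, by zero. The new rule always satisfies \eqref{eq:H}, is allowed in Lemma~\ref{lem:hard}, and has $\Pr(\theta_m\le T)\le1/4$.

If $T\le q$, take $m=1$, $\rho_1=p_t=\bar\rho/12$, and $b_t=q$. Then $\theta_1>T$, and \eqref{eq:budget} holds because $\Pr(D\ge s)\ge\bar\rho$ for $s\le q$.

It remains to treat $q<T\le\Lambda R/(221C_1)$. Put $r=R/13>0$. For the integers $\ell\ge0$ with $r\le2^\ell\le q$, define
\[
\pi_\ell=\Pr\bigl(2^\ell\le\min\{D,q\}<2^{\ell+1}\bigr),\qquad m_\ell=\Bigl\lfloor\frac{T\pi_\ell2^\ell}{12r^2}\Bigr\rfloor.
\]
Rounding the capped delay down to a power of two loses at most a factor of four in its second moment. The levels below $r$ contribute at most $r^2$. Thus, summing over the selected levels,
\[
41r^2\le R^2/4-r^2\le\sum_\ell\pi_\ell4^\ell\le R^2=169r^2.
\]
Together with $\sum_\ell2^\ell\le2q<2T$, this gives
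\begin{equation}
\sum_\ell m_\ell2^\ell\ge\frac{41}{12}T-2T\ge T,\qquad\sum_\ell(m_\ell+1)2^\ell\le\frac{169}{12}T+2T\le17T.\label{eq:lengths}
\end{equation}
Form the sequence $(\rho_i)$ from $m_\ell+1$ copies of $r^24^{-\ell}$, in increasing order of $\ell$. Consecutive ratios are $1$ or $1/4$, and $\rho_1\le1$. By \eqref{eq:order} and \eqref{eq:lengths},
\[
\rho_m\ge\frac{r^2}{q^2}\ge\frac{\bar\rho}{169}=\frac{C_1\epsilon^2}{\sigma^2},\qquad\sum_i\rho_i^{-1/2}\le\frac{17T}r\le\frac\Lambda{C_1}.
\]
The sequence is therefore admissible.

Assign consecutive time windows $[t_{i-1},t_i)$ to its entries, with $t_0=0$. At level $\ell$, one window is empty and the other $m_\ell$ have length $2^\ell$. In window $i$, set $b_t=t_i-t_{i-1}$ and $p_t=\rho_i$. After the last window, use zero delays. The expected number of tasks with delay $2^\ell$ is $m_\ell2^\ell r^24^{-\ell}\le T\pi_\ell/12$. Summing over $2^\ell\ge s$ proves \eqref{eq:budget}.

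Finally, every task $j\ge t_{i-1}$ with $\xi_j\le\rho_i$ has $A_j>t_i$, whether it is issued in window $i$ or later. By induction, $\theta_i>t_i$ for $i\ge1$. Hence $\theta_m>t_m\ge T$ by \eqref{eq:lengths}.\qed

\appendix
\section{Chains with Varying Sample Probabilities}
\label{app}

This appendix proves Lemma~\ref{lem:hard}. Throughout, $x_0=0$ and $\alpha_i=\rho_i^{-1}\ind_{\{\xi\le\rho_i\}}$. The variable $\alpha_i$ has mean one and variance at most $1/\rho_i$.

For $m=1$, choose a coordinate vector $e_1\in\R^8$ uniformly at random, and let
\[
f(x;\xi)=\tfrac L2\norm x^2-3\epsilon\alpha_1\inner{e_1}x.
\]
This oracle is $L$-smooth, its variance is at most $9\epsilon^2/\rho_1\le\sigma^2$, and the gap is $9\epsilon^2/(2L)\le\Delta_f$. If $\theta_1>T$, no response received by round $T$ depends on $e_1$. Since $3\sqrt2>4$, a given $x$ satisfies $\norm{Lx-3\epsilon e_1}\le2\epsilon$ for at most one of the eight choices. Averaging over $e_1$ proves this case.

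From now on, $m\ge2$. The smooth cutoff that confines the noise to one link of the chain is adapted from \citet{arjevani}. We hide each direction as a random coordinate, a device also used in \citet{heavy}.

\subsection{The construction}

Put $\lambda_i=\rho_i^{-1/2}$, so that $1\le\lambda_i\le\lambda_{i+1}\le2\lambda_i$. Fix a nondecreasing $C^\infty$ function $\psi$ that equals zero on $(-\infty,0]$ and one on $[1,\infty)$. Let
\[
\phi(z)=500(2+\arctan z),\qquad\chi(r)=\int_0^r\psi(s-6)\,ds.
\]
The function $\phi$ is positive and increasing, and $\phi'\ge1$ on $[-22,2]$. It is bounded, as are its first two derivatives.

Split $x$ into blocks $x^1,\ldots,x^m\in\R^{d_0}$. For any coordinate vectors $e_1,\ldots,e_m\in\R^{d_0}$, set $z_0=2$ and
\begin{align*}
z_i&=\frac{2\inner{e_i}{x^i}}{\lambda_i}-\sqrt{1+\frac{\norm{x^i}^2}{\lambda_i^2}},&U_i&=-\lambda_i\psi(z_{i-1}-1)\phi(z_i),\\
\Sigma_i&=\sum_{l=i}^m\psi(z_l)^2,&\Psi_i&=1-\psi(\Sigma_i).
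\end{align*}
With $P(x)=\sum_i\lambda_i\chi(\norm{x^i}/\lambda_i)$, define
\[
F(x)=P+\sum_iU_i,\qquad F(x;\xi)=F(x)+\sum_i(\alpha_i-1)\Psi_iU_i.
\]
Both $F(x;\xi)$ and its gradient are unbiased.

\begin{lemma}\label{lem:chain}
There is a universal constant $B\ge1$ such that:
\begin{enumerate}
\item[(i)] $F(0)-\inf F\le B\sum_i\lambda_i$;
\item[(ii)] the gradient variance is at most $B^2/\rho_m$, and the average-smoothness constant is at most $B$;
\item[(iii)] $\norm{\nabla F(x)}\ge1/2$ whenever $z_m<2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Claim (i) follows from $F(0)\le0$, $P\ge0$, and $U_i\ge-\lambda_i\sup\phi$.

For (ii), all implied constants are universal, and matrix norms are operator norms. We have $\norm{\nabla z_i}\le3/\lambda_i$ and $\norm{\nabla^2z_i}\le1/\lambda_i^2$. Since $\lambda_{i-1}\ge\lambda_i/2$ for $i\ge2$,
\[
|U_i|=O(\lambda_i),\qquad\norm{\nabla U_i}=O(1),\qquad\norm{\nabla^2U_i}=O(1/\lambda_i).
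\]
Terms $U_i$ with indices of equal parity involve disjoint blocks, and $\nabla^2P$ is block diagonal with bounded blocks. Hence $\norm{\nabla^2F}=O(1)$.

The summands of $\Sigma_i$ involve disjoint blocks with $\lambda_l\ge\lambda_i$. Thus $\norm{\nabla\Sigma_i}=O(\sqrt{\Sigma_i}/\lambda_i)$ and $\norm{\nabla^2\Sigma_i}=O(\lambda_i^{-2})$. The derivatives of $\Psi_i$ vanish where $\Sigma_i\ge1$, so $\norm{\nabla\Psi_i}=O(\lambda_i^{-1})$ and $\norm{\nabla^2\Psi_i}=O(\lambda_i^{-2})$. By the product rule,
\[
\norm{\nabla(\Psi_iU_i)}=O(1),\qquad\norm{\nabla^2(\Psi_iU_i)}=O(1/\lambda_i).
\]

The product $\Psi_iU_i$ and its derivatives vanish outside $\{z_{i-1}>1,\ \Sigma_i<1\}$. These sets are pairwise disjoint, because $z_{l-1}>1$ forces $\Sigma_i\ge1$ for all $i<l$. At any point, then, at most one index $i$ contributes noise. The gradient variance is $O(1/\rho_i)=O(1/\rho_m)$, and
\[
\E_\xi\norm{\nabla^2F(x;\xi)}^2=O\Bigl(1+\frac1{\rho_i\lambda_i^2}\Bigr)=O(1).
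\]
Integrating the Hessian along a segment and applying Jensen's inequality gives average smoothness.

For (iii), let $i\ge1$ be the first index with $z_i<2$. Then $\psi(z_{i-1}-1)=1$. Put $y=x^i/\lambda_i$ and $r=\norm y$. The gradient in block $i$ is
\[
-a\Bigl(2e_i-\frac y{\sqrt{1+r^2}}\Bigr)+\chi'(r)\frac yr,\qquad
a=\phi'(z_i)+\frac{\lambda_{i+1}}{\lambda_i}\psi'(z_i-1)\phi(z_{i+1}).
\]
The second term of $a$ is absent if $i=m$, and the term containing $\chi'$ is absent if $r\le6$. In all cases $a\ge\phi'(z_i)>0$. If $r\le7$, then $z_i\in[-22,2]$ and $a\ge1$. For $r\le6$, the block gradient therefore has norm at least one.

For $r>6$, write the block gradient as $-2ae_i+by/r$, where $b\ge\chi'(r)\ge0$. The inequality $z_i<2$ gives $\inner{e_i}{y/r}\le(3+r)/(2r)\le3/4$. The squared norm is thus at least
\[
4a^2+b^2-3ab\ge a^2+b^2/4.
\]
We have $a\ge1$ if $r\le7$, and $b\ge1$ if $r\ge7$. This proves (iii).
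\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}

Set $C_1=25B^2$ and
\[
f(x;\xi)=\frac{25B\epsilon^2}L\,F\Bigl(\frac{Lx}{5B\epsilon};\xi\Bigr).
\]
Its gradient is $5\epsilon\nabla F$ at the rescaled point. By Lemma~\ref{lem:chain} and admissibility, its average-smoothness constant is at most $L$, its variance is at most $C_1\epsilon^2/\rho_m\le\sigma^2$, and its gap is at most $C_1\epsilon^2\sum_i\lambda_i/L\le\Delta_f$. We work in the rescaled coordinates, where $z_m<2$ implies $\norm{\nabla f}\ge5\epsilon/2$.

Take $d_0=24m(2T+1)$, and choose the coordinate vectors $e_i$ independently and uniformly. Say that $x$ \emph{exposes} $i$ if $\inner{e_i}{x^i}>\norm{x^i}/2$. At most three coordinates of a block can satisfy this inequality. A point independent of $e_i$ therefore exposes $i$ with probability at most $3/d_0$.

If $x$ does not expose $i$, then $z_i<0$ near $x$. Consequently, if $x$ exposes no index greater than $k$, then $F(\cdot\,;\xi)$ agrees near $x$ with
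\[
F^k(\cdot\,;\xi)=P+\sum_{i\le k}\bigl(1+(\alpha_i-1)\Psi_i^k\bigr)U_i+\alpha_{k+1}U_{k+1}.
\]
Here $\Psi_i^k$ is $\Psi_i$ with the sum $\Sigma_i$ stopped at $k$, and the last term is absent for $k=m$. The function $F^k$ involves only $e_1,\ldots,e_{k+1}$. It involves $e_{k+1}$ only if $\xi\le\rho_{k+1}$.

Condition on all samples and on the algorithm's random seed. This fixes the arrival times and the numbers $k_t=\max\{i:\theta_i\le t\}$, and leaves the $e_i$ independent and uniform. Consider an auxiliary run in which task $j$ is answered using $F^{k_j}$. If this answer involves $e_{k_j+1}$, then $j\ge\theta_{k_j}$ and $\xi_j\le\rho_{k_j+1}$, so $\theta_{k_j+1}\le A_j$. By induction on $t$, all decisions in round $t$ of this run are functions of $e_1,\ldots,e_{k_t}$.

The first $T$ tasks and an output made by round $T$ account for at most $2T+1$ points. By a union bound, the probability that such a point, chosen in some round $t$, exposes an index greater than $k_t$ is at most $3m(2T+1)/d_0=1/8$. Outside this event, the auxiliary answers are the true answers, so the two runs coincide up to the stopping decision in round $T$.

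If also $\theta_m>T$, an output made by round $T$ does not expose $m$. It then has $z_m<0$, and its gradient norm exceeds $2\epsilon$. Thus $\Pr(\mathcal S_T)\le\Pr(\theta_m\le T)+1/8$ on average over $e_1,\ldots,e_m$, and hence for at least one choice of these vectors.\qed

\end{document}
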